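# Limits on restricted isometry constants in extreme asymptotics: formulae for deterministic matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** *For sparsity $k$ with $k/n\to\rho$ fixed and $n/N\to\delta$ small, the lower restricted isometry constant $L$ of an $n\times N$ Gaussian matrix satisfies $1-L\gtrsim\delta^{2\rho/(1-\rho)}$. We ask how far a designed matrix can reduce this exponent. Volume counting leaves room for $2\rho/(2-\rho)$, which is half as large for small $\rho$ and is bounded as $\rho\to1$. We prove a non-asymptotic inequality for arbitrary matrices and evaluate it in three settings: a) for incoherent tight frames the exponent is at least $2\log\frac1{1-\rho}$; b) over all matrices, the best exponent of the restricted condition number is $2\rho+O(\rho^2)$, as for Gaussian matrices; and c) for incoherent tight frames with $N\ge 3n/2$, $1-L$ decays faster than any power of $1-k/n$. Implications for compressed sensing and sparse approximation are presented.*

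## 1. Introduction

The amount by which a sparse recovery method must amplify noise is governed by how strongly the measurement matrix can shrink a sparse vector. Write $\chi^N(k)$ for the vectors in $\mathbb R^N$ with at most $k$ nonzeros, and $|\cdot|$ for the Euclidean norm. The restricted isometry constants (RICs) [3, 4] of a real $n\times N$ matrix $A$ are given by
$$1-L(k,n,N;A)=\min_{x\in\chi^N(k)}\frac{|Ax|^2}{|x|^2},\qquad 1+U(k,n,N;A)=\max_{x\in\chi^N(k)}\frac{|Ax|^2}{|x|^2}.$$

Bah and Tanner [1] derived explicit formulae from the Gaussian RIC bounds of [3] in three extreme regimes. In all but one of their formulae, $\delta$ enters through a logarithm. The exception is the lower RIC for $\rho$ fixed and $\delta\ll1$, which obeys a power law.

**Theorem 1** (Gaussian RIC Bounds [1, 3]). *For each $\rho\in(0,1)$ there are $c,\delta_0>0$ with the following property. If $k/n\to\rho$, $n/N\to\delta\in(0,\delta_0)$ and $A$ has independent $\mathcal N(0,1/n)$ entries, then with probability tending to one*
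$$1-L(k,n,N;A)\ge c\,\delta^{2\rho/(1-\rho)},\qquad 1+U(k,n,N;A)\le 3\log(1/\delta).$$

How much of this exponent is the price of choosing the matrix at random? Coding theory suggests that the price could be large. If precision $\sigma$ is identified with an alphabet of size $1/\sigma$, Theorem 1 corresponds to the Gilbert–Varshamov bound. Algebraic geometry codes [16] beat that bound. A real analogue of them would have smallest sparse singular value about $(\delta(1-\rho))^2$, with a bounded exponent and a polynomial dependence on $1-\rho$.

The converse results known to us do not exclude this. Those of [6, 9] concern random matrices. Bounds for arbitrary matrices come from spectral or packing arguments [5, 13], and volume packing gives the exponent $2\rho/(2-\rho)$; see Section 2. In this manuscript we obtain the exponent $2h(\rho)$, where
$$h(\rho):=\log\frac1{1-\rho},$$
whenever the row space of the matrix is spread over its coordinates.

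**Definition 2.** Let $P$ be the orthogonal projection onto the row space of $A$, and set
$$\omega(s;A):=\max_{x\in\chi^N(s)}\frac{|Px|^2}{|x|^2}.$$
We call $A$ a *tight frame* if $AA^T=(N/n)I$. If its columns have unit norm, its *coherence* $\mu$ is the largest absolute inner product of two distinct columns.

For a tight frame, and for a unit norm tight frame respectively,
$$\omega(s;A)=\frac nN\big(1+U(s,n,N;A)\big),\qquad \omega(s;A)\le\frac nN\big(1+(s-1)\mu\big). \tag{1}$$
The inequality is Gershgorin's theorem. Our main result involves no limit in the dimensions.

**Theorem 3** (RIC Limit: finite dimensions). *For each $\epsilon\in(0,1)$ there is an $\omega_0>0$ with the following property. Let $A$ be any $n\times N$ matrix of rank $n$, let $\epsilon n\le k<n$, and suppose that $\omega(\lceil N/(n-k)\rceil;A)\le\omega\le\omega_0$. Then*
$$1-L(k,n,N;A)\le\omega^{(2-\epsilon)h(k/n)}\,\frac{\|A\|_F^2}{N}.$$

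Theorem 4 evaluates this in the regime of Theorem 1. For a tight frame one always has $1+U\le N/n$. Any power saving on that trivial bound forces an exponent for $1-L$ which diverges as $\rho\to1$.

**Theorem 4** (RIC Limit: tight frames, $\delta\ll1$). *Fix $\rho\in(0,1)$, $u\in[0,1)$ and $\epsilon>0$. There is a $\delta_0>0$ such that, if $k/n\to\rho$ and $n/N\to\delta\in(0,\delta_0)$, then for large $n$ every tight frame with $1+U(k,n,N;A)\le\delta^{-u}$ satisfies*
$$1-L(k,n,N;A)\le\delta^{2(1-u)h(\rho)-\epsilon}.$$
*The same bound with $u=0$ holds for every unit norm tight frame of coherence at most $\delta$.*

Theorem 5 makes no assumption on the matrix. It concerns the restricted condition number, which does not depend on the scaling of $A$.

**Theorem 5** (RIC Limit: all matrices, $\delta\ll1$). *Fix $\rho\in(0,1)$ and $\epsilon>0$. There is a $\delta_0>0$ such that, if $k/n\to\rho$ and $n/N\to\delta\in(0,\delta_0)$, then for large $n$ every nonzero $n\times N$ matrix satisfies*
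$$\frac{1+U(k,n,N;A)}{1-L(k,n,N;A)}\ge\delta^{-\frac{2h(\rho)}{1+2h(\rho)}+\epsilon}.$$

Together with Theorem 1, this shows that the best exponent over all matrices is $2\rho+O(\rho^2)$.

Theorem 6 considers $k/n$ near one and does not require $\delta$ to be small. For $N=2n-1$ and bounded column norms, Balan and Wang [2] showed that the least singular value among the square submatrices decays at least polynomially in $n$. They conjectured exponential decay, and Shmalo [14] found the exponential rate for Gaussian matrices. We obtain superpolynomial decay for every tight frame of polynomially small coherence.

**Theorem 6** (RIC Limit: $1-\rho\ll1$). *There are absolute constants $c,K_0>0$ with the following property. Let $A$ be a unit norm tight frame with $N\ge3n/2$ and coherence $\mu$. If $K:=n/(n-k)$ lies in $[K_0,\mu^{-c}]$, then*
$$1-L(k,n,N;A)\le\exp(-c\log^2K).$$
*In particular, if $\mu\le n^{-\theta}$ for a fixed $\theta>0$, then some $n$ columns have least singular value $n^{-\Omega(\log n)}$.*

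### 1.1. Compressed sensing sampling theorems

Recovery of all $k$-sparse vectors with noise amplification of order $\delta^{-b}$ amounts to the condition
$$|Ax-Ax'|\ge\delta^{b}|x-x'|\qquad\text{for all }x,x'\in\chi^N(k). \tag{2}$$

**Corollary 7.** *Fix $b,r>0$, let $\delta$ be sufficiently small, and let $n/k\to r$ and $n/N\to\delta$. If $r>2+2/b$, then a Gaussian matrix satisfies (2) with probability tending to one. If $r<2/(1-e^{-b})$, then for large $n$ no unit norm tight frame of coherence at most $\delta$ satisfies (2).*

Since $2/(1-e^{-b})>1+2/b$, such a frame saves fewer than $k$ measurements on the Gaussian guarantee, whatever the value of $b$. Volume packing only requires $r\ge1+1/b$.

Our method also gives a positive result on sparse approximation. For a Gaussian dictionary and a random target, a power law in $\delta$ was derived by the replica method in [11]. The following statement is deterministic and holds for every target.

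**Corollary 8.** *Under either hypothesis of Theorem 4, for every $y\in\mathbb R^n$ there is an $x\in\chi^N(k)$ with $|y-Ax|^2\le\delta^{2(1-u)h(\rho)-\epsilon}|y|^2$.*

The accuracy of Theorems 3–6 is discussed in Section 2, and they are proven in Section 3.

## 2. Accuracy of main results

### 2.1. Theorems 3–5: $\rho$ fixed and $\delta\ll1$

The benchmark is the standard volume computation. Up to factors $\delta^{o(n)}$, there are $(\delta\sigma)^{-k/2}$ unit vectors which are $k/2$-sparse and $\sigma$-separated. Their images fall into $\sigma^{-n}$ cells of diameter $\sigma$. Two images share a cell once $\sigma^2$ is about $\delta^{2\rho/(2-\rho)}$. Table 1 compares this exponent with ours.

| $\rho$ | 0.1 | 0.25 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| Volume, $2\rho/(2-\rho)$ | 0.105 | 0.286 | 0.667 | 1.636 | 1.960 |
| Theorem 5, $2h/(1+2h)$ | 0.174 | 0.365 | 0.581 | 0.822 | 0.902 |
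| Theorem 4 with $u=0$, $2h$ | 0.211 | 0.575 | 1.386 | 4.605 | 9.210 |
| Gaussian, $2\rho/(1-\rho)$ | 0.222 | 0.667 | 2 | 18 | 198 |

*Table 1. Exponents of $\delta$. The first three rows are converses, and the last is achievable.*

Theorem 4 improves on the volume exponent for every $\rho$, and Theorem 5 does so for $\rho\le0.4$. A Gaussian matrix has $\omega=O(\delta\log(1/\delta))$ and $h(\rho)\sim\rho/(1-\rho)$ as $\rho\to0$. By Theorem 1, the constant $2$ in Theorem 3 therefore cannot be increased.

We do not determine the exact optimal exponent for fixed $\rho$. We also do not know whether it diverges as $\rho\to1$ when nothing is assumed about the row space. Some assumption is necessary in Corollary 8, since repeating columns decreases $\delta$ without improving any approximation.

### 2.2. Theorem 6: $1-\rho\ll1$

Theorem 6 excludes, among incoherent tight frames, the polynomial dependence on $1-\rho$ enjoyed by algebraic geometry codes. It applies to all real equiangular tight frames with $N\ge3n/2$. It does not reach the exponential decay conjectured in [2].

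### 2.3. Proof of compressed sensing corollaries

*Proof of Corollary 7.* Condition (2) says that $1-L(2k,n,N;A)\ge\delta^{2b}$. If $r>2+2/b$, then $\rho=2/r$ satisfies $\rho/(1-\rho)<b$, and Theorem 1 applies. If $r<2/(1-e^{-b})$, choose $\rho<\min(1,2/r)$ with $h(\rho)>b$. The claim follows from Theorem 4 and the monotonicity of $L$ in the sparsity. ∎

*Proof of Corollary 8.* Apply Proposition 11 below to the columns of $\sqrt{n/N}A$, with $B=I$ and with the values of $\omega$ given in Section 3.3. ∎

## 3. Proofs of Theorems 3–6

We approximate one column by the others. The approximant is built one term at a time, each term being drawn from its own distribution on the columns. After a draw, the distributions of all later terms are tilted so that their means cancel the fluctuation just incurred.

Several ingredients are borrowed. The tilts are a discrete form of Eldan's stochastic localization [7]. The geometrically decreasing coefficients are those used for Gaussian dictionaries by Venkataramanan, Sarkar and Tatikonda [17]. Lemma 9 combines the iterated truncation of Lyubarskii and Vershynin [10] with Maurey's sampling argument [12]. Repeated projection also produces a logarithmic exponent in Zakharov's work on small simplices [18].

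### 3.1. Approximation by the atoms of an isotropic measure

We call $\pi$ *isotropic* if it is a symmetric, finitely supported probability measure on the unit sphere of $\mathbb R^d$ with $\int uu^T\,d\pi=I/d$. The points of its support are its *atoms*.

**Lemma 9.** *Let $\pi$ be isotropic and $K\ge1$. Every $y\in\mathbb R^d$ can be written as*
$$y=z+2K\sqrt d\,|y|\int\varphi(u)\,u\,d\pi,$$
*where $\varphi$ is odd, $|\varphi|\le1$, and $z$ lies in the span of at most $23d/K^2$ atoms.*

*Proof.* Put $y_0=y$ and $K_j=2^jK$. Split the integral $y_j=d\int\langle u,y_j\rangle u\,d\pi$ according to whether $|\langle u,y_j\rangle|\le K_j|y_j|/\sqrt d$.

The first part has an odd coefficient function bounded by $K_j\sqrt d|y_j|$. The second part vanishes if $K_j\ge\sqrt d$, and then we stop. Otherwise it is a combination of atoms whose coefficients have absolute sum at most $\sqrt d|y_j|/K_j$. Sampling $m$ signed atoms in proportion to these coefficients approximates it with mean square error at most $d|y_j|^2/(K_j^2m)$.

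With $m=\lceil16d/K_j^2\rceil\le17d/K_j^2$, some sample leaves an error $y_{j+1}$ with $|y_{j+1}|\le|y_j|/4$. Summing the coefficient bounds and the sample sizes over $j$ proves the lemma. ∎

**Lemma 10.** *For each $\eta\in(0,1/10)$ there is an $\omega_1>0$ with the following property. Let $\pi$ be isotropic with*
$$d\iint\langle u,v\rangle^4\,d\pi(u)\,d\pi(v)\le\omega\le\omega_1, \tag{3}$$
*and put $\ell=\log(1/\omega)$. Then every $y\in\mathbb R^d$ is within $e^{-(1-8\eta)\sqrt\ell}|y|$ of the span of at most $d/\sqrt\ell$ atoms.*

*Proof.* Since $\iint\langle u,v\rangle^2d\pi\,d\pi=1/d$, (3) implies $d\ge1/\omega$. In this proof $X\lesssim Y$ means $X\le C(\eta)\ell^{C}Y$ with $C$ absolute, and $\omega_1$ is taken as small as needed. Set
$$g=2(1-6\eta)\ell,\qquad \alpha^2=\frac d{d+g},\qquad T=\Big\lfloor\frac{(1-\eta)d}{\sqrt\ell}\Big\rfloor,$$
$$\Lambda=\omega^{-(1-\eta)},\qquad \beta=(\Lambda\omega)^{1/4}=\omega^{\eta/4},\qquad \tau=\frac\eta{2g},\qquad \kappa=(1+\eta)^2.$$
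For $1\le t<b\le T$ let $g_{tb}=g\alpha^{b-t}$. Since $\alpha^2/(1-\alpha^2)=d/g$,
$$\sum_{t<b}g_{tb}^2\le gd,\qquad \sum_{b=t+1}^T\alpha^b\,\frac{g_{tb}}d=\alpha^t-\alpha^{2T-t}. \tag{4}$$
Let $z$ and $\varphi$ be given by Lemma 9 with $K=\ell$.

**Part 1: the process.** Each index $b\le T$ carries a measure $\nu_b=W_b\pi$, which changes during steps $1,\dots,b-1$. Initially $W_b=1+\varphi$. Write
$$m_b=\int d\nu_b,\qquad M_b=\int uu^T\,d\nu_b,\qquad D_b=M_b-I/d.$$
Because $\varphi$ is odd, initially $m_b=1$ and $D_b=0$.

An atom $u$ is *active* for $b$ if $W_b(u)\le\Lambda$ and $m_b\le1+\eta$. Let $\bar\nu_b$ be the restriction of $\nu_b$ to its active atoms, and let $\bar M_b=\int uu^Td\bar\nu_b$. Only active weights will be changed, and only by factors in $[1-\eta,1+\eta]$. Hence $0\le W_b\le2\Lambda$ and $m_b\le\kappa$ at all times.

In describing step $t$, all measures have their values before that step, and $\mathbb E_t$ is expectation given the earlier steps. Draw $X_t=\kappa u$ with probability $\nu_t(\{u\})/\kappa$, and $X_t=0$ with the remaining probability. Then
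$$\mathbb E_tX_t=\int u\,d\nu_t,\qquad \mathbb E_tX_tX_t^T=\kappa M_t.$$
Let $R_t$ be the result of applying $\lambda\mapsto\min(1,(d\lambda)^{-1/2})$ to the matrix $M_t$, and put
$$\xi_t=X_t-\mathbb E_tX_t,\qquad \zeta_t=R_t\xi_t.$$
Both vectors have norm at most $2\kappa$. Since $R_tM_tR_t\preceq I/d$,
$$\Sigma_t:=\mathbb E_t\zeta_t\zeta_t^T\preceq\frac\kappa dI,\qquad |R_t\mathbb E_tX_t|^2\le\frac\kappa d. \tag{5}$$

Let $\psi(x)=x^2\mathbf 1_{|x|>\tau}$. For each $b>t$ define the event
$$G_{tb}=\Big\{\int\psi(\langle u,\zeta_t\rangle)\,d\nu_b\le\beta/d\Big\},$$
and set
$$\theta^\circ(u)=-g_{tb}\langle u,\zeta_t\rangle\,\mathbf 1_{|\langle u,\zeta_t\rangle|\le\tau}\,\mathbf 1_{G_{tb}},\qquad \theta(u)=\theta^\circ(u)-\mathbb E_t\theta^\circ(u).$$
Step $t$ ends by multiplying each active weight $W_b(u)$ by $1+\theta(u)$. By construction and (5),
$$|\theta(u)|\le\eta,\qquad \mathbb E_t\theta(u)=0,\qquad \mathbb E_t\theta(u)^2\le\kappa g_{tb}^2/d. \tag{6}$$

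We record two consequences. First, each weight is a martingale with mean at most $2$, so a product of two weights has mean at most $4\Lambda$. By (3), at any time and for any $b,b'$,
$$\mathbb E\iint\langle u,v\rangle^4\,d\nu_b\,d\nu_{b'}\le4\beta^4/d. \tag{7}$$

Second, let $F(u)$ be $1$, $u$ or $uu^T$, with the Frobenius norm in the last case. The increment of $\int F\,d\nu_b$ at step $t$ is $Y-\mathbb E_tY$, where
$$Y=-g_{tb}\mathbf 1_{G_{tb}}\int F(u)\langle u,\zeta_t\rangle\,d\bar\nu_b+e,\qquad |e|\le\frac{g_{tb}\beta}{\tau d}. \tag{8}$$
The bound on $e$ follows from $|x|\mathbf 1_{|x|>\tau}\le\psi(x)/\tau$ and the definition of $G_{tb}$. By (4), the sum of $|e|^2$ over $t$ is $\lesssim\beta^2/d$.

**Part 2: little mass becomes inactive.** For $|x|\le\eta$, Taylor's theorem gives
$$(1+x)^{1+\eta}\le1+(1+\eta)x+\frac{\eta(1+\eta)}{2(1-\eta)}x^2.$$
Using (4), (6) and $(1+\eta)^3(1-6\eta)\le(1-\eta)(1-2\eta)$, we obtain
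$$\mathbb E\,W_b(u)^{1+\eta}\le4\exp\Big(\frac{\eta(1+\eta)\kappa g}{2(1-\eta)}\Big)\le4e^{\eta(1-2\eta)\ell}.$$
Dividing by $\Lambda^\eta$ shows that $\mathbb E\,W_b(u)\mathbf 1_{W_b(u)>\Lambda}\le4\omega^{\eta^2}$.

Next take $F=1$ in (8). Cauchy–Schwarz gives $|\int u\,d\bar\nu_b|^2\le m_b\|M_b\|\le2\kappa\Lambda/d$. By (4) and (5),
$$\mathbb E(m_b-1)^2\lesssim\Lambda/d\le\beta^4,$$
so $\mathbb P(m_b>1+\eta)\lesssim\beta^4$. Combining the two ways of becoming inactive, at all times
$$\mathbb E\operatorname{tr}(M_b-\bar M_b)\lesssim\omega^{\eta^2}. \tag{9}$$

**Part 3: the measures remain nearly isotropic.** Let $\Delta$ be the maximum of $d\,\mathbb E\|D_b\|_F^2$ over all $b$ and all times. Since $\mathbb ED_b=0$, we have $\mathbb E\|M_b\|_F^2\le(1+\Delta)/d$. For the integral in (8) with $F=uu^T$,
$$\mathbb E_t\Big\|\int uu^T\langle u,\zeta_t\rangle\,d\bar\nu_b\Big\|_F^2=\iint\langle u,v\rangle^2\,u^T\Sigma_tv\;d\bar\nu_b\,d\bar\nu_b\le\frac\kappa d\|M_b\|_F\Big(\iint\langle u,v\rangle^4d\nu_b\,d\nu_b\Big)^{1/2}.$$
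Here we used Cauchy–Schwarz, then (5), $0\preceq\bar M_b\preceq M_b$ and the identity
$$\iint(u^T\Sigma_tv)^2d\bar\nu_b\,d\bar\nu_b=\|\Sigma_t^{1/2}\bar M_b\Sigma_t^{1/2}\|_F^2.$$

By (7), the resulting bound has expectation at most $2\kappa\beta^2\sqrt{1+\Delta}/d^2$. Summing the variances of the increments of $D_b$ with (4) gives $\Delta\lesssim\beta^2\sqrt{1+\Delta}$. Therefore
$$\Delta\lesssim\beta^2. \tag{10}$$

**Part 4: the truncations have little effect.** The matrix $Q_t=(I-R_t)M_t(I-R_t)$ has eigenvalues $(\sqrt\lambda-d^{-1/2})_+^2$, where $\lambda$ runs over the eigenvalues of $M_t$. Each is bounded both by $d(\lambda-1/d)^2$ and by $|\lambda-1/d|$. Thus
$$\operatorname{tr}Q_t\le d\|D_t\|_F^2,\qquad \|Q_t\|_F\le\|D_t\|_F.$$
It follows that
$$\mathbb E|\xi_t-\zeta_t|^2\le\kappa\Delta,\qquad \mathbb E\operatorname{tr}(M_bQ_t)\le\mathbb E\big(\|D_t\|_F^2+\|D_b\|_F\|D_t\|_F\big)\le\frac{2\Delta}d. \tag{11}$$

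Write $\zeta_t=X_t-(I-R_t)X_t-R_t\mathbb E_tX_t$. By (5) and $d\ge e^\ell$, the last term has norm at most $\tau/3$. If $|\langle u,\zeta_t\rangle|>\tau$, then the larger of the other two inner products exceeds $\tau/3$ and is at least a third of $|\langle u,\zeta_t\rangle|$. Hence
$$\psi(\langle u,\zeta_t\rangle)\le81\tau^{-2}\langle u,X_t\rangle^4+9\langle u,(I-R_t)X_t\rangle^2.$$
Integrate against $\nu_b$ and take expectations. The first term is controlled by (7) with $b'=t$, and the second equals $9\kappa\,\mathbb E\operatorname{tr}(M_bQ_t)$. By (10) and (11), the total is $\lesssim\beta^2/d$. Markov's inequality gives
$$\mathbb P(G_{tb}^c)\lesssim\beta. \tag{12}$$

**Part 5: the approximation error.** With the measures evaluated after step $t$, define
$$Z_t=\sum_{b\le t}\alpha^bX_b+\sum_{b>t}\alpha^b\int u\,d\nu_b.$$
This is a martingale, and $Z_T$ lies in the span of at most $T$ atoms. For $F=u$, rewrite (8) as $Y=-(g_{tb}/d)(\xi_t+r_{tb})$, where
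$$r_{tb}=(\zeta_t-\xi_t)-\mathbf 1_{G_{tb}^c}\zeta_t+\mathbf 1_{G_{tb}}(d\bar M_b-I)\zeta_t-\frac{d}{g_{tb}}\,e.$$
For the third term, (5) and $\|\bar M_b\|_F\le\|M_b\|_F$ give
$$\mathbb E_t|(d\bar M_b-I)\zeta_t|^2\le\kappa d\|\bar M_b-I/d\|_F^2\le\kappa d\|D_b\|_F^2+2\kappa\operatorname{tr}(M_b-\bar M_b).$$
Thus (8)–(12) imply $\mathbb E|r_{tb}|^2\lesssim\omega^{\eta^2}$. By the identity in (4),
$$Z_t-Z_{t-1}=\alpha^{2T-t}\xi_t-\sum_{b>t}\alpha^b\frac{g_{tb}}d\,(r_{tb}-\mathbb E_tr_{tb}).$$
The coefficients in the last sum total at most one, and $\alpha^{2T}\ge e^{-2\sqrt\ell}\ge\omega^{\eta^2}$. Orthogonality of the increments now yields
$$\mathbb E|Z_T-Z_0|^2\lesssim T(\alpha^{2T}+\omega^{\eta^2})\lesssim d\,\alpha^{2T}.$$

Finally, $Z_0=(\sum_b\alpha^b)\int\varphi u\,d\pi$ and $\sum_b\alpha^b\ge d/(2g)$. Lemma 9 therefore gives $y=z+\lambda Z_0$ with $0\le\lambda\lesssim|y|/\sqrt d$. For some outcome of the process,
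$$|y-z-\lambda Z_T|\lesssim\alpha^T|y|\le e^{-(1-7\eta)\sqrt\ell}|y|.$$
The hidden factor is at most $e^{\eta\sqrt\ell}$, and the number of atoms used is at most $T+23d/\ell^2\le d/\sqrt\ell$. ∎

### 3.2. Theorem 3

We iterate Lemma 10, each time projecting away the vectors already used. The dimension falls, so later applications cost fewer vectors. This is the source of the function $h$.

**Proposition 11.** *For each $\epsilon\in(0,1)$ there is an $\omega_2>0$ with the following property. Let $\epsilon n\le k<n$, and let $s\ge N/(n-k)$ be an integer. Suppose that $f_1,\dots,f_N\in\mathbb R^n$ satisfy $\sum_if_if_i^T=I$ and, for some $\omega\le\omega_2$,*
$$\sum_{i\in S}\langle f_i,v\rangle^2\le\omega|v|^2\qquad\text{for all $v$ and all }|S|\le s. \tag{13}$$
*Then for every $y\in\mathbb R^n$ and every $n\times n$ matrix $B$, some $z$ in the span of at most $k-1$ of the $f_i$ satisfies*
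$$|B(y-z)|^2\le\omega^{(2-\epsilon)h(k/n)}\,|y|^2\,\frac{\|B\|_F^2}n.$$

*Proof.*

**Part 1: condition (3) holds in every large subspace.** Let $H$ be a subspace of dimension $d\ge n-k$. Let $f_i'$ be the projection of $f_i$ onto $H$, and put $u_i=f_i'/|f_i'|$, omitting zero vectors. Giving mass $|f_i'|^2/(2d)$ to each of $\pm u_i$ defines an isotropic measure $\pi$ on $H$. For a unit vector $v\in H$,
$$d\int\langle u,v\rangle^4d\pi(u)=\sum_i\langle f_i,v\rangle^2\langle u_i,v\rangle^2\le\omega+\frac\omega s\sum_i\langle u_i,v\rangle^2.$$
Indeed, by (13) the $s$ largest values of $\langle f_i,v\rangle^2$ sum to at most $\omega$, and every other value is at most $\omega/s$. Integrating over $v$ bounds the left side of (3) by $\omega+\omega N/(sd)\le2\omega$.

**Part 2: iteration.** Put $\ell=\log(1/(2\omega))$, $q=\ell^{-1/2}$, $\eta=\epsilon/32$ and $h=h(k/n)\ge\epsilon$. Let $J$ be the largest integer with $n(1-q)^{J+1}\ge n-k$. Then $J\ge(1-q)h/q-2$.

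Start with $H=\mathbb R^n$. At each of $J$ stages, apply Lemma 10 to the projection of $y$ onto $H$. Keep a basis among the atoms it supplies, and replace $H$ by their orthogonal complement in $H$. Each stage removes at most a fraction $q$ of the dimension, so Part 1 always applies.

At the end, $d=\dim H$ satisfies $(1-q)d\ge n-k$, and $H^\perp$ is spanned by $n-d$ of the $f_i$. The projection $y'$ of $y$ onto $H$ satisfies
$$|y'|\le e^{-(1-8\eta)J\sqrt\ell}|y|\le e^{-(1-9\eta)h\ell}|y|. \tag{14}$$

**Part 3: making the error isotropic.** Apply Lemma 9 to $y'$ with $K=\ell$. Replace its integral by the average over $T_0=\lfloor qd/2\rfloor$ independent samples from $\pi$. The resulting error $e\in H$ satisfies $\mathbb Eee^T\preceq(4\ell^2|y'|^2/T_0)I$. Since $n/d\le e^h$, some outcome has
$$|Be|^2\le16\,\ell^{5/2}e^h\,|y'|^2\,\|B\|_F^2/n.$$
Together with (14), this gives the claimed bound for small $\omega$, uniformly in $h\ge\epsilon$.

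The vector $z=y-e$ lies in the span of at most $n-d+23q^4d+qd/2$ of the $f_i$. Since $d\ge e^\ell$, this number is at most $n-(1-q)d-1\le k-1$. ∎

*Proof of Theorem 3.* Let $f_i$ be the columns of $(AA^T)^{-1/2}A$. They satisfy $\sum f_if_i^T=I$, and (13) holds with $s=\lceil N/(n-k)\rceil$. Their mean squared norm is $n/N$, so $n/N\le\omega$, and we may assume that $|f_1|^2\le n/N$.

Put $C=(I-f_1f_1^T)^{-1/2}$, so that $\|C\|^2\le2$ and $\|C^{-1}\|\le1$. The vectors $Cf_2,\dots,Cf_N$ satisfy the hypotheses of Proposition 11 with $2\omega$. Apply it with $\epsilon/2$ and
$$y=Cf_1,\qquad B=(AA^T)^{1/2}C^{-1}.$$
Here $BCf_i$ is the $i$th column of $A$, $|y|^2\le2n/N$ and $\|B\|_F\le\|A\|_F$. We obtain $x\in\chi^N(k)$ with $x_1=1$ and
$$|Ax|^2\le2(2\omega)^{(2-\epsilon/2)h(k/n)}\,\|A\|_F^2/N.$$
Since $|x|\ge1$, the theorem follows for $\omega_0$ small enough. ∎

### 3.3. Theorem 4

*Proof.* The order $s=\lceil N/(n-k)\rceil$ stays bounded as $n\to\infty$, so eventually $s\le k$. By (1), the first hypothesis gives $\omega(s;A)\le2\delta^{1-u}$. The second gives
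$$\omega(s;A)\le\frac nN+\frac{n\mu}{n-k}\le\frac{3\delta}{1-\rho}.$$
Apply Theorem 3 with a sufficiently small value of its parameter $\epsilon$, and absorb the constants by decreasing $\delta_0$. ∎

### 3.4. Theorem 5

*Proof.* A small random perturbation will let us bound $\omega$ by the restricted condition number. Scale $A$ so that $1+U=1$. Put $\sigma^2=1-L$, $\ell=\log(1/\delta)$ and $h=h(\rho)$. Suppose that
$$\sigma^2>\delta^\theta,\qquad\text{where }\theta=\frac{2h}{1+2h}-\epsilon.$$

Let $P$ project onto an $n$-dimensional space containing the rows of $A$. For small $\delta$ and large $n$ there is an $n\times N$ matrix $G$ with
$$1+U(k,n,N;G)\le3\ell,\qquad G(I-P)G^T\succeq\frac N{2n}I.$$
A Gaussian matrix has both properties with high probability. The first is Theorem 1. The second holds because the least eigenvalue of $G(I-P)G^T$ tends to $(\sqrt{1/\delta-1}-1)^2$ by [15].

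Set $A'=A+\sigma G/(2\sqrt{3\ell})$. Then $\sigma/2\le|A'x|\le3/2$ for every unit $x\in\chi^N(k)$. Since $A(I-P)=0$,
$$A'A'^T\succeq A'(I-P)A'^T\succeq\frac{\sigma^2N}{24\,\ell n}I.$$
Hence, for $s\le k$,
$$\omega(s;A')\le\frac{54\,\ell n}{\sigma^2N}\le55\,\ell\,\delta^{1-\theta},$$
and also $\|A'\|_F^2\le9N/4$. For any fixed small $\epsilon'$ and sufficiently small $\delta$, Theorem 3 gives
$$\delta^\theta<\sigma^2\le9\,(55\,\ell\,\delta^{1-\theta})^{(2-\epsilon')h(k/n)}.$$
Since $\theta<2h(1-\theta)$, this is false when $\epsilon'$ and $\delta$ are small enough. ∎

### 3.5. Theorem 6

*Proof.* If $n/N\le1/K$, then (1) gives $\omega\le1/K+K\mu\le2/K$, and Theorem 3 with $\epsilon=1/2$ proves the claim. Assume therefore that $N<Kn$. We first project away random columns, chosen as in the sampling algorithm for determinantal processes [8]. This raises the redundancy while preserving incoherence on average. Below, $C$ denotes absolute constants.

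**Part 1: one random projection.** Start from the columns $f_i$ of $\sqrt{n/N}A$. When the current space has dimension $d$, put $p_i=|f_i|^2/d$. Norms only decrease under projection, so $p_i\le2/(3d)$. Let $G_{il}$ be the cosine of the angle between $f_i$ and $f_l$, omitting zero vectors. Then
$$\sum_jp_jG_{ij}G_{lj}=G_{il}/d. \tag{15}$$
Choose $j$ with probability $p_j$ and project all vectors onto $f_j^\perp$. Primes denote the new values. We follow the quantities
$$\Phi=\sum_{i\ne l}p_ip_lG_{il}^4,\qquad \Psi=\sum_ip_i^2.$$

Write $x=G_{il}$, $y=G_{ij}$ and $z=G_{lj}$. Then
$$p_i'=\frac d{d-1}\,p_i(1-y^2),\qquad p_i'p_l'G_{il}'^{\,4}=\Big(\frac d{d-1}\Big)^2p_ip_l\,w,\qquad w=\frac{(x-yz)^4}{(1-y^2)(1-z^2)},$$
where $w=0$ if the denominator vanishes. We claim that
$$w\le x^4-4x^3yz+C\big(x^4y^2+x^4z^2+y^4x^2+y^4z^2+z^4x^2+z^4y^2\big). \tag{16}$$
If $|y|,|z|\le1/2$, this follows from the three bounds
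$$(x-yz)^4\le x^4-4x^3yz+C(x^2y^2z^2+y^4z^4),\qquad 2x^2y^2z^2\le(x^4+z^4)y^2,$$
$$w-(x-yz)^4\le C(x^4+y^4z^4)(y^2+z^2).$$
If $|y|>1/2$, then $w\le(x-yz)^2\le32y^4(x^2+z^2)$ because $|G'_{il}|\le1$, and also $|x^3yz|\le16x^2y^4$. The case $|z|>1/2$ is symmetric. This proves (16).

Sum (16) with weights $p_ip_lp_j$ over distinct $i,l,j$, noting that $w=0$ when $j\in\{i,l\}$. The first term contributes at most $\Phi$. By (15), each of the last six monomials contributes at most $\Phi/d$. The term $-4x^3yz$ contributes at most $4\Phi/d$, because
$$\sum_{j\ne i,l}p_jyz=(1/d-p_i-p_l)\,x.$$
This proves the first of the conditional bounds
$$\mathbb E\Phi'\le\Big(1+\frac Cd\Big)\Phi,\qquad \mathbb E\Psi'\le\Psi+\frac3{4d}(\Psi+\Phi)\qquad(d\ge20). \tag{17}$$
The second follows from $p_i\le2/(3d)$ and
$$\mathbb Ep_i'^{\,2}=p_i^2+\Big(\frac d{d-1}\Big)^2p_i^2\Big(p_i+\sum_{j\ne i}p_jG_{ij}^4-\frac1{d^2}\Big).$$

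**Part 2: passing to a spread frame.** Continue until the dimension is $d_0=\lceil n/\sqrt K\rceil\ge\sqrt K$. Initially $\Phi\le\mu^2/n$ and $\Psi\le1/n$. Take $c$ small enough that $\mu\le K^{-1/c}$ outweighs the fixed powers of $K$ below. Iterating (17) gives
$$\mathbb E\Phi\le\mu^2K^C/n,\qquad \mathbb E\Psi\le2(n/d_0)^{3/4}/n.$$
By Markov's inequality, some outcome has $d_0\Phi\le3\mu^2K^C$ and $d_0\Psi\le9K^{-1/8}$.

Call $i$ *bad* if $|f_i|^2>K^{-1/20}$, or if $|\langle f_i,f_l\rangle|>K^{-3}$ for some $l\ne i$. We have $\sum|f_i|^4=d_0^2\Psi$ and $\sum_{i\ne l}\langle f_i,f_l\rangle^4\le d_0^2\Phi$. For large $K_0$, the number of bad indices is therefore at most
$$d_0^2\Psi K^{1/10}+d_0^2\Phi K^{12}\le d_0/2.$$
By Gershgorin's theorem, the Gram matrix of any set of at most $2K^2$ other vectors has norm at most $2K^{-1/20}$.

Project away all bad vectors. This makes them zero and cannot increase the norm of any Gram matrix. The remaining space $H$ has dimension $n'\ge n/(2\sqrt K)$, and $H^\perp$ is spanned by a set $S$ of $n-n'$ columns of $A$.

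Delete the columns in $S$, and scale the projections of the other $N'\ge N/3$ columns to a tight frame $A'$ in $H$. Put $k'=n'-(n-k)$. Then
$$\Big\lceil\frac{N'}{n'-k'}\Big\rceil\le2K^2,\qquad h(k'/n')\ge\log(\sqrt K/2).$$
Theorem 3, with $\epsilon=1/2$ and $\omega=2K^{-1/20}$, gives a $k'$-sparse unit vector $x'$ with
$$|A'x'|^2\le(2K^{-1/20})^{\log(\sqrt K/2)}.$$
Extend $x'$ by coefficients on $S$ which cancel the component of its image in $H^\perp$. The resulting $x\in\chi^N(k)$ has $|x|\ge1$ and
$$|Ax|^2=\frac{Nn'}{nN'}\,|A'x'|^2\le3|A'x'|^2.$$
This proves the bound. For the last assertion, choose $k$ so that $K$ is within a factor of two of a sufficiently small fixed power of $n$, and use the monotonicity of $L$ in $k$. ∎
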